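# Sharp limits for resolving astrophysical backgrounds into point sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A main use of the $\log N$–$\log S$ relationship is to decide how much of an unresolved background comes from faint point sources and how much is diffuse. The answer is usually obtained from a broken power law, either extrapolated from a catalog or fitted to the fluctuations of a photon image. This paper determines, with exact asymptotic constants, what any method can learn from such an image when the number of breakpoints is unknown.

Suppose the image has area $n$ and $N(>s)\sim\alpha s^{-\beta}$ at faint fluxes, with $0<\beta<1$. The faintest flux at which the presence of sources can be established is $j_{1-\beta}^2/\log n$ photons, where $j_a$ is the first positive zero of the Bessel function $J_a$. The best upper confidence limit for the diffuse intensity exceeds the truth by $\alpha\beta\,\Gamma(1-\beta)\Gamma(2-\beta)(4/\log n)^{1-\beta}$. The shortest confidence intervals for the faint end of the curve are given by the Bessel kernel. One confidence set, which needs only the size of the point spread function, attains all three limits. Optimal polynomial rates are obtained when the number of breakpoints is bounded or the curve is concave.

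## 1. Introduction

Every photon-counting survey leaves a background that its catalog does not explain. Part of it comes from sources too faint to be detected individually, and part may be truly diffuse. The split depends on the faint end of the $\log N$–$\log S$ relationship. In X-rays it bears on the amount of hot diffuse gas [Hickox and Markevitch (2007)]. In gamma rays it is used to compare pulsars with dark matter as explanations of the Galactic Center excess [Lee et al. (2016)].

One approach is extrapolation. Wong et al. (2014) fit a broken power law with an unknown number of pieces to the *Chandra* Deep Field North (CDFN) catalog. They find a faint slope of 0.48 and conclude that the curve leaves room for substantial diffuse emission. Their large-sample theory takes the number of pieces as known, however, and a catalog cannot reveal further breaks below its own threshold.

The other approach, fluctuation or $P(D)$ analysis, goes back to Scheuer (1957). It infers the undetected population from the non-Poissonian statistics of the image; see, for example, Miyaji and Griffiths (2002) and Malyshev and Hogg (2011). Selig and Enßlin (2015) give a Bayesian decomposition of the full image. It is well known that very many very faint sources mimic diffuse emission [Slatyer and Finkbeiner (2010)], and a rule of thumb puts the limit near one photon per source. To our knowledge, no theorem has located that limit.

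The closest statistical results concern mixtures. Logarithmic rates for Poisson mixing densities are proved by Hengartner (1997) and Roueff and Rydén (2005), and Fathallah (2026) treats growing exposures. Polyanskiy and Wu (2019) obtain rates for functionals of Poisson mixtures by duality and complex analysis. Belomestny and Reiß (2006) find logarithmic rates for separating the continuous part of a Lévy process from its jumps. These results do not give the constants for our problem. For a quantity of order $1/\log n$, the constant carries most of the answer.

In this paper we find the constants for the diffuse intensity, the faintest detectable flux and the number counts. The key fact is that an image of area $n$ determines the Hankel transform of the flux distribution up to frequency $\log n$ and no further. Blending of neighboring sources does not move this cutoff. Each inferential question then becomes an extremal problem for band-limited functions, which can be solved exactly.

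Several of the tools are borrowed. Lower bounds by moment matching follow Cai and Low (2011) and Wu and Yang (2016). Quadrature was used for one-sided bounds on unseen populations by Harris (1959) and Mao and Lindsay (2007). The link between photon numbers and Laguerre functions is standard in quantum optics [Cahill and Glauber (1969)]. The extremal functions are of the kind studied by Holt and Vaaler (1996) and Gorbachev, Ivanov and Tikhonov (2020).

Section 2 sets up the model and Section 3 constructs the confidence set. The theorems are stated in Section 4 and evaluated at the CDFN slope in Section 5. Section 6 discusses their scope. All proofs are in the Appendix.

## 2. Background and problem specification

We measure flux in expected photon counts. A source of physical flux $S$ observed with effective area $A$ thus has $s=AS$.

A *sky* is a pair $\omega=(b,\nu)$. Here $b\ge0$ is the diffuse photon intensity per unit area, including any instrumental background. The measure $\nu$ on $(0,\infty)$ satisfies $\int\min(s,1)\,\nu(ds)<\infty$, and $N(s)=\nu(s,\infty)$ is the expected number of sources brighter than $s$ per unit area. The faintest flux in the population is $\tau=\inf\operatorname{supp}\nu$. Primes always refer to a second sky $\omega'$.

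A sky is a *broken power law* with $B$ pieces if $\log N$ is a continuous, piecewise linear function of $\log s$ with slopes $-\beta_1,\dots,-\beta_B$, listed from faint to bright. We require $\beta_i\ge0$, $\beta_1<1$ and $\beta_B>0$. The case $\beta_1=0$ gives a population with a lower threshold, as in Wong et al. (2014). Let $\mathcal B_B$ be the class of such skies with at most $B$ pieces, and let $\mathcal B=\bigcup_B\mathcal B_B$.

### 2.1. Hierarchical model for the image

Undetected sources are not in a catalog, so we model the image itself:

1. Source positions and fluxes form a Poisson process on $\mathbb R^2\times(0,\infty)$ with intensity $dy\,\nu(ds)$.
2. A source of flux $s$ yields a Poisson$(s)$ number of photons, displaced independently according to a point spread function (PSF) $\rho$.
3. Diffuse photons form an independent Poisson process of intensity $b$.

We assume that $\rho$ has bounded support and choose the unit of length so that the support lies in $[-1/2,1/2]^2$. The data are the unlabeled photon positions in $[0,\sqrt n]^2$, where $n\ge9$.

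Write $\pi_k(s)=e^{-s}s^k/k!$ and define

$$\mu=b\,\delta_0+s\,\nu(ds),\qquad \lambda_k=\frac1k\int\pi_{k-1}\,d\mu\quad(k\ge1),\qquad \Lambda=\sum_{k\ge1}\lambda_k. \tag{1}$$

The measure $\mu$ distributes the total intensity according to the flux of the emitting source. If each diffuse photon is counted as a cluster of size one, then $\lambda_k$ is the intensity of clusters of $k$ photons. Note that $\Lambda=b+\int(1-e^{-s})\,d\nu<\infty$.

### 2.2. Honest confidence limits

Fix $\gamma\in(0,1/2)$. A confidence limit or interval is *honest* over a class if it covers its target with probability at least $1-\gamma$ for every sky in the class. Honesty over $\mathcal B$ is the natural requirement when the number of breakpoints is unknown.

Replacing the diffuse emission by $b/\eta$ sources of flux $\eta$ per unit area changes the law of the image arbitrarily little as $\eta\to0$. Without further assumptions, only upper limits for $b$ can therefore be informative. An upper limit for $\tau$ asserts that sources at least that faint exist.

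## 3. Confidence limits from count histograms

For $i,j\in\{1,2\}$, let $p_{ij}$ be the probability mass function of the photon count in the rectangle $E_{ij}=[0,i)\times[0,j)$. Let $G_{ij}$ be its generating function. Each $G_{ij}$ depends on the PSF through the sources near the edges of the rectangle. These edge effects cancel exactly in an alternating sum:

$$\sum_{i,j}(-1)^{i+j}\log G_{ij}(z)=\sum_{k\ge1}\lambda_k(z^k-1),\qquad |z|\le1. \tag{2}$$

This identity is proved in Lemma 2. It reduces the image to a decompounding problem in the sense of Buchmann and Grübel (2003), and suggests the following procedure.

> **Algorithm 1.** Confidence set for the sky.
>
> 1. Translate each $E_{ij}$ by the $m=\lfloor\sqrt n/3\rfloor^2$ vectors $(3u,3v)$, with integers $0\le u,v<\sqrt m$. Let $\hat p_{ij}$ be the empirical mass function of the $m$ photon counts.
> 2. Let $\mathcal C_n$ be the set of skies $\omega'$ such that, for some PSF supported in $[-1/2,1/2]^2$,
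> $$\sum_{i,j}\|\hat p_{ij}-p'_{ij}\|_2^2\le\frac4{\gamma m}.$$
> 3. Report $\hat b_n=\sup_{\mathcal C_n}b'$ and $\hat\tau_n=\sup_{\mathcal C_n}\tau'$. For each $s$, report the smallest interval $\hat I_n(s)$ containing $\{N'(s):\omega'\in\mathcal C_n\}$. If $\mathcal C_n$ is empty, report zeros.

The counts in different translates are independent, so $\mathbb E\|\hat p_{ij}-p_{ij}\|_2^2\le1/m$. By Markov's inequality, $\mathcal C_n$ contains the true sky with probability at least $1-\gamma$. The reported limits are therefore simultaneously honest over all skies, for every $n$.

## 4. Theoretical properties

Probabilities refer to a fixed true sky, and $n\to\infty$. In the lower bounds, the competing procedure may use every photon position and may know the PSF.

**Assumption 1.** We have $b>0$ and $\nu(ds)=\alpha\beta s^{-1-\beta}w(s)\,ds$, where $\alpha>0$, $0<\beta<1$ and $w(s)\to1$ as $s\to0$. For some $c,C>0$ and some integer $r\ge1$,
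$$c(1+s)^{-r}\le w(s)\le C(1+s)^r .$$

Every broken power law with $b>0$ and all $\beta_i>0$ satisfies this assumption, with $\beta=\beta_1$.

### 4.1. Exact limits when $B$ is unrestricted

We begin with the diffuse intensity. Put

$$e_n=\alpha\beta\,\Gamma(1-\beta)\,\Gamma(2-\beta)\Big(\frac4{\log n}\Big)^{1-\beta}.$$

**Theorem 1.** *Under Assumption 1, for every $\epsilon\in(0,1)$:*

*(a) $\mathbb P\{\hat b_n\le b+(1+\epsilon)e_n\}\to1$.*

*(b) Any upper limits $\tilde b_n$ that are honest over $\mathcal B$ satisfy $\liminf\mathbb P\{\tilde b_n\ge b+(1-\epsilon)e_n\}\ge1-\gamma$.*

Thus $e_n$ is the amount of point-source emission that no honest analysis can certify as such. The next theorem locates the flux limit of fluctuation analysis. Put

$$s_n=\frac{j_{1-\beta}^2}{\log n}.$$

**Theorem 2.** *Under Assumption 1, for every $\epsilon\in(0,1)$:*

*(a) $\mathbb P\{\hat\tau_n\le(1+\epsilon)s_n\}\to1$.*

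*(b) There are skies in $\mathcal B$ with no source fainter than $(1-\epsilon)s_n$ whose image laws approach the true one in total variation. Hence any upper limits $\tilde\tau_n$ that are honest over $\mathcal B$ satisfy $\liminf\mathbb P\{\tilde\tau_n\ge(1-\epsilon)s_n\}\ge1-\gamma$.*

The limit $s_n$ depends on the sky only through its faint slope. The source density, the background level and the PSF do not enter at this order.

To describe the $\log N$–$\log S$ curve itself, define for $x>0$

$$K_a(x)=\frac14\int_0^1J_a(\sqrt{tx})^2\,dt,\qquad W_\beta(x)=\frac{\beta}{x\,\max\{K_{1-\beta}(x),K_{2-\beta}(x)\}}. \tag{3}$$

The function $K_a$ is the diagonal of the Bessel kernel.

**Theorem 3.** *Under Assumption 1, fix $x>0$ and let $s=x/\log n$. For every $\epsilon\in(0,1)$:*

*(a) $\mathbb P\{|\hat I_n(s)|\le(1+\epsilon)W_\beta(x)N(s)\}\to1$.*

*(b) Any intervals $\tilde I_n$ for $N(s)$ that are honest over $\mathcal B$ satisfy $\liminf\mathbb P\{|\tilde I_n|\ge(1-\epsilon)W_\beta(x)N(s)\}\ge1-2\gamma$.*

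As $x\to\infty$, the optimal relative length $W_\beta(x)$ is asymptotic to $2\pi\beta/\sqrt x$.

### 4.2. Bounded $B$ and concave curves

Faster rates require assumptions about the unseen part of the curve. In this subsection the true sky has $b>0$ and is a broken power law with exactly $B_0$ pieces. Its slopes $\beta_i$ are positive, adjacent ones are distinct, and $\beta=\beta_1$. For an integer $h\ge0$, put

$$r_{n,h}=n^{-(1-\beta)/\{2(h+1-\beta)\}}.$$

**Theorem 4.** *Let $B=B_0+h$.*

*(a) Uniformly over $\omega'\in\mathcal C_n\cap\mathcal B_B$, we have $b'\le b+O_P(r_{n,h})$.*

*(b) For every $\eta>0$ there is $c>0$ such that any upper limits $\tilde b_n$ honest over $\mathcal B_B$ satisfy $\liminf\mathbb P\{\tilde b_n\ge b+c\,r_{n,h}\}\ge1-\gamma-\eta$.*

Each breakpoint that is allowed but absent lowers the exponent, much as superfluous components do in finite mixtures [Heinrich and Kahn (2018)].

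A shape restriction avoids the need to bound $B$. Let $\mathcal B_\cap$ be the class of broken power laws with $\beta_1\le\beta_2\le\cdots$ and any number of pieces.

**Theorem 5.** *Suppose also that the true sky lies in $\mathcal B_\cap$. Uniformly over $\omega'\in\mathcal C_n\cap\mathcal B_\cap$,*
$$b-O_P(n^{-1/2})\le b'\le b+O_P(r_{n,1}).$$
*Neither rate can be improved, in the sense of Theorem 4(b), by limits honest over $\mathcal B_\cap$.*

## 5. Application: the faint end of the *Chandra* Deep Field North

Wong et al. (2014) estimate the faint CDFN slope as 0.483, with standard error 0.060. We do not reanalyze the data. We evaluate the theorems for a population that continues with slope $\beta=1/2$, where the constants are elementary:

$$s_n=\frac{\pi^2}{\log n},\qquad e_n=\frac{\pi\alpha}{2\sqrt{\log n}},\qquad W_{1/2}(\pi^2k^2)=\frac1k\quad(k=1,2,\dots).$$

The flux limit is 1.07 photons for $n=10^4$, 0.71 for $n=10^6$ and 0.54 for $n=10^8$. These leading-order values agree with the one-photon rule of thumb. They also show why the rule is so stable: halving the limit requires squaring $n$. At the limit, the best interval for $N$ is as long as $N$ itself.

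For the diffuse intensity, the optimal rates with zero, one and two additional pieces are $n^{-1/2}$, $n^{-1/6}$ and $n^{-1/10}$.

A claim that diffuse emission is *present* requires a lower limit for $b$. Theorem 5 shows that concavity of the curve is enough to provide one, at the rate $n^{-1/2}$. The fitted CDFN slopes, 0.48 and 0.85, have this shape.

## 6. Concluding remarks

We have determined how far a photon image can resolve a background into point sources when the number of breakpoints is unknown. Four count histograms attain the limits, and the remaining spatial information does not improve them to first order.

The results concern a growing area at fixed exposure, and lower-order terms are not quantified. Those terms may be large in crowded or high-background images, where the constant in Lemma 2 deteriorates. Algorithm 1 establishes attainability, and its efficient computation is not addressed. The upper bounds assume unclustered sources, a uniform background and a PSF of bounded support. The lower bounds persist in any larger model that contains this one.

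## Appendix: Technical details

Throughout, $T=\log n$. The positive constants $c$ and $C$ may change from line to line.

### A.1. Classical facts

**Laguerre functions.** The Hankel transform $\mathcal Hg(t)=\int_0^\infty g(s)J_0(2\sqrt{st})\,ds$ is its own inverse. Moreover, $\pi\mathcal Hg(|\xi|^2)$ is the planar Fourier transform of $g(|z|^2)$ with kernel $e^{2i\langle z,\xi\rangle}$.

For $s,t\ge0$, the Laguerre polynomials satisfy [Szegő (1975), (5.1.16), (5.4.1), (7.21.3)]

$$\sum_{k\ge0}L_k(t)\pi_k(s)=J_0(2\sqrt{st}),\qquad \mathcal H\pi_k(t)=e^{-t}L_k(t),\qquad |L_k(t)|\le e^{t/2}. \tag{4}$$

The function $\ell_k=e^{-t/2}L_k$ is an eigenfunction of $\mathcal A=-\partial_t\,t\,\partial_t+t/4$ with eigenvalue $k+1/2$. Suppose $f$ is smooth on $[0,\infty)$ and decays rapidly together with its derivatives. Integration by parts then produces no boundary terms and gives

$$\Big|\int_0^\infty f\ell_k\,dt\Big|\le(k+\tfrac12)^{-p}\int_0^\infty|\mathcal A^pf|\,dt,\qquad p=0,1,2,\dots. \tag{5}$$

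Poisson's integral for $J_j$ gives, for $t\ge0$ and complex $s$,

$$|\partial_t^jJ_0(2\sqrt{st})|\le|s|^j\exp\big(2\sqrt t\,|\operatorname{Im}\sqrt s|\big). \tag{6}$$

**The Bessel kernel** [Watson (1944)]. For $a>-1$, the function $\mathcal J_a(x)=x^{-a/2}J_a(\sqrt x)$ is entire, has only positive zeros, and satisfies

$$|\mathcal J_a(u^2)|\le C(1+|u|)^{-a-1/2}e^{|\operatorname{Im}u|}. \tag{7}$$

Define

$$k_a(x,y)=\frac14\int_0^1\mathcal J_a(tx)\mathcal J_a(ty)\,t^a\,dt=\frac{x\mathcal J_{a+1}(x)\mathcal J_a(y)-y\mathcal J_{a+1}(y)\mathcal J_a(x)}{2(x-y)}. \tag{8}$$

Then $K_a(x)=x^ak_a(x,x)$ and $1/k_a(0,0)=4^{a+1}\Gamma(a+1)\Gamma(a+2)$.

The transform $f\mapsto\frac12\int_0^\infty f(t)\mathcal J_a(tx)t^a\,dt$ is unitary and self-inverse on $L^2(t^a\,dt)$. It maps $\frac12\mathcal J_a(ty)1_{\{t<1\}}$ to $k_a(\cdot,y)$. In particular,

$$\int_0^\infty k_a(x,y)^2x^a\,dx=k_a(y,y). \tag{9}$$

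Finally, $x\mathcal J_{a+1}(x)/\mathcal J_a(x)=\sum_i2x/(x_i-x)$, where the $x_i$ are the zeros of $\mathcal J_a$. This function is nonreal off the real axis and is strictly increasing for $x<0$. By (8), for $y>0$ the zeros of $k_a(\cdot,y)$ are therefore real, and at most one is negative.

**Jacobi polynomials.** Let $l,L\to\infty$ with $4l^2/L\to1$, and consider the weight $x^a$ or $x^a(1-x/L)$ on $[0,L]$.

- (J1) The reproducing kernel of the polynomials of degree less than $l$ converges locally uniformly to $k_a$.
- (J2) The smallest node of the $l$-point Gauss rule converges to $j_a^2$.

Both statements follow from the Mehler–Heine formula [Szegő (1975), Theorems 8.1.1 and 8.1.2]. For (J1), that formula turns the kernel into a Riemann sum for (8).

### A.2. The image and the cluster intensities

Let $\mathrm{TV}(\omega,\omega')$ be the total variation distance between the two laws of the image under a common PSF. Put
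$$\|\omega'-\omega\|=|\Lambda'-\Lambda|+\sup_k|\lambda'_k-\lambda_k|.$$

**Lemma 1.** *We have $\mathrm{TV}\le4n\sum_k|\lambda'_k-\lambda_k|$ and $\mathrm{TV}^2\le4n\sum_k(\lambda'_k-\lambda_k)^2/\lambda_k$. Under Assumption 1, $\lambda_k\ge ck^{-r-3}$.*

*Proof.* Only clusters centered in a square of area $n_1=(\sqrt n+1)^2\le4n$ can reach the image. The numbers of such clusters of each size are independent Poisson variables with means $n_1\lambda_k$. Given these numbers, the law of the image does not depend on the sky.

The first bound follows by coupling. The Hellinger affinity of the two Poisson sequences is $\exp\{-\frac{n_1}2\sum_k(\sqrt{\lambda'_k}-\sqrt{\lambda_k})^2\}$. Since $\mathrm{TV}^2$ is at most one minus its square, the second bound follows. For the last claim, use $\lambda_k\ge\int_k^{k+1}\pi_k\,d\nu$ and $\pi_k\ge ck^{-1/2}$ on $[k,k+1]$. ∎

**Lemma 2.** *Identity (2) holds, and $\sup_{\omega'\in\mathcal C_n}\|\omega'-\omega\|=O_P(n^{-1/2})$.*

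*Proof.* Fix $|z|\le1$ and put $\Phi(v)=\int\{1-e^{-(1-z)sv}\}\,\nu(ds)$ for $v\in[0,1]$. The Laplace functional of the Poisson process gives

$$\log G_{ij}(z)=-ijb(1-z)-\int_{\mathbb R^2}\Phi\{\rho(E_{ij}-y)\}\,dy .$$

This logarithm is continuous on the closed disk and vanishes at $z=1$.

We compare $E_{2j}$ with $E_{1j}$ in three regions.

- If $y_1<1/2$, then $\rho(E_{2j}-y)=\rho(E_{1j}-y)$.
- If $y_1>3/2$, then $\rho(E_{2j}-y)=\rho(E_{1j}-y+(1,0))$.
- If $1/2<y_1<3/2$, then $\rho(E_{2j}-y)=\rho_2([0,j)-y_2)$, where $\rho_2$ is the second marginal of $\rho$.

The integrals for $i=2$ and $i=1$ therefore differ by $\int\Phi\{\rho_2([0,j)-y_2)\}\,dy_2$. The same argument in the second coordinate shows that the values of this integral for $j=2$ and $j=1$ differ by $\Phi(1)$. The left side of (2) thus equals $-b(1-z)-\Phi(1)$, which is the right side.

Uniformly over $\mathcal C_n$, we have $\delta=\max_{i,j}\|p'_{ij}-p_{ij}\|_2=O_P(n^{-1/2})$. Hence
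$$\|p'_{ij}-p_{ij}\|_1\le2\sum_k\min\{p_{ij}(k),\delta\}=o_P(1).$$
Since $|G_{ij}|\ge c$ on the closed disk, $|G'_{ij}/G_{ij}-1|\le1/2$ there with probability tending to one. On that event, $\log G'_{ij}-\log G_{ij}$ is the principal logarithm of the ratio, so its modulus is at most $C|G'_{ij}-G_{ij}|$. By Parseval's identity, all its Taylor coefficients are at most $C\delta$ in modulus. Now apply (2) to both skies. ∎

### A.3. Frequencies below $\log n$ are visible

Fix a smooth probability density $\chi$ with compact support in $(0,1)$, and put $q=(\mathcal H\chi)^2$. Then $0\le q\le1$ and $q(0)=1$. The function $q(|z|^2)$ is a Schwartz function with spectrum in $|\xi|\le2$.

Call $\varphi$ *admissible* if it is entire, real on $\mathbb R$, and satisfies
$$|\varphi(u^2)|\le Ce^{2|\operatorname{Im}u|},\qquad\int_0^\infty|\varphi(x)|x^{-\beta}\,dx<\infty .$$

**Lemma 3.** *Let Assumption 1 hold, let $\varphi$ be admissible, and put $U=(1-\epsilon)T$. Uniformly over $\omega'\in\mathcal C_n$,*

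$$U^{1-\beta}\Big\{(b'-b)\varphi(0)+\int\varphi(Us)q(s)\,s\,\nu'(ds)\Big\}=\alpha\beta\int_0^\infty\varphi(x)x^{-\beta}\,dx+o_P(1). \tag{10}$$

*Proof.* Put $g(s)=\varphi(Us)q(s)$. For $z\in\mathbb C^2$ we have $|\operatorname{Im}(z_1^2+z_2^2)^{1/2}|\le|\operatorname{Im}z|$. By the Paley–Wiener theorem, $g(|z|^2)$ is a Schwartz function and $\mathcal Hg$ is supported in $[0,(\sqrt U+2)^2]$. By (6), each derivative of $\mathcal Hg$ is bounded uniformly in $U$.

Hankel inversion and (4) give $g=\sum_kg_k\pi_k$, where $g_k=\int e^{t/2}\mathcal Hg(t)\,\ell_k(t)\,dt$. By (5) with $p=3$,
$$|g_k|\le C(k+1)^{-3}e^{U/2+3\sqrt U}.$$
Therefore, by (1) and Lemma 2,

$$\int g\,d(\mu'-\mu)=\sum_{k\ge0}g_k(k+1)(\lambda'_{k+1}-\lambda_{k+1})=O_P(n^{-\epsilon/3}).$$

It remains to evaluate the contribution of the true sources:
$$U^{1-\beta}\int g(s)\,s\,\nu(ds)=\alpha\beta\int_0^\infty\varphi(x)\,(qw)(x/U)\,x^{-\beta}\,dx.$$
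Since $qw$ is bounded and tends to one at the origin, dominated convergence gives (10). ∎

### A.4. Proofs of Theorems 1(a), 2(a) and 3(a)

In each proof, $\epsilon$ in Lemma 3 is taken small at the end. Admissibility of the Bessel test functions follows from (7) and (8).

*Proof of Theorem 1(a).* Take $\varphi(x)=k_{-\beta}(x,0)^2/k_{-\beta}(0,0)^2$. Then $\varphi\ge0$ and $\varphi(0)=1$. By (9) and (10),
$$U^{1-\beta}(b'-b)\le\frac{\alpha\beta}{k_{-\beta}(0,0)}+o_P(1)$$
uniformly over $\mathcal C_n$. The constant on the right is $T^{1-\beta}e_n$. ∎

*Proof of Theorem 2(a).* Let $a=1-\beta$ and $x_1=j_a^2$. By (8), $(x-x_1)k_a(x,x_1)$ is a constant multiple of $\mathcal J_a(x)$.

By (7), the integral $\int_0^\infty\mathcal J_a(tx)k_a(x,x_1)x^a\,dx$ converges absolutely and is continuous in $t>0$. By Hankel inversion it vanishes for $t>1$, and hence also at $t=1$. Thus
$$\int_0^\infty(x-x_1)k_a(x,x_1)^2x^a\,dx=0.$$

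Fix $x_2>x_1$ and take $\varphi(x)=x(x_2-x)k_a(x,x_1)^2$. Then $\varphi(0)=0$ and
$$\int_0^\infty\varphi(x)x^{-\beta}\,dx=(x_2-x_1)k_a(x_1,x_1)>0.$$
By (10), with probability tending to one, $\int\varphi(Us)q(s)s\,\nu'(ds)>0$ for every $\omega'\in\mathcal C_n$. Since $\varphi\le0$ on $[x_2,\infty)$, this forces $\tau'\le x_2/U$. Let $x_2$ decrease to $x_1$. ∎

*Proof of Theorem 3(a).* Write $s_0=x/T$ and $y=Us_0=(1-\epsilon)x$. Choose $i\in\{1,2\}$, put $a=i-\beta$, and define
$$P(v)=\Big(\frac vy\Big)^{i+1}\frac{k_a(v,y)^2}{k_a(y,y)^2}.$$
We construct a majorant and a minorant of $1_{\{v>y\}}$ that differ by $P$, using the Laplace transform method of Holt and Vaaler (1996).

The function $P$ has order at most $1/2$, has only real zeros, and satisfies $P(y)=1$. By Hadamard's theorem,
$$P(y+z)=\prod_j(1-z/a_j),\qquad\sum_j|a_j|^{-1}<\infty.$$
The set of negative $a_j$ is finite and nonempty. Let $Z=\sum_j\xi_j/a_j$, where the $\xi_j$ are independent standard exponential variables. Then $\mathbb Ee^{zZ}=1/P(y+z)$ on a strip $|\operatorname{Re}z|<\eta$.

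Put $\phi_\pm(z)=\mathbb E(e^{zZ};\pm Z>0)$ and define

$$F(v)=\begin{cases}P(v)\,\phi_+(v-y),&\operatorname{Re}v<y+\eta,\\ 1-P(v)\,\phi_-(v-y),&\operatorname{Re}v>y-\eta.\end{cases}$$

The two formulas agree on the overlap, so $F$ is entire.

On the negative half-line the density of $Z$ is an exponential polynomial, because only finitely many $a_j$ are negative. Hence $\phi_-$ is rational and vanishes at infinity, and $|F|\le1+|P|$ for large $|v|$. Both $P$ and $F$ vanish at least to second order at the origin. Consequently $P(v)/v$ and $F(v)/v$ are admissible and vanish at zero.

Let $\theta=\mathbb P(Z>0)$. We have $0\le F\le\theta P$ on $[0,y]$ and $-(1-\theta)P\le F-1\le0$ on $(y,\infty)$. Therefore

$$F(v)-\theta P(v)\le1_{\{v>y\}}\le F(v)+(1-\theta)P(v),\qquad v\ge0. \tag{11}$$

Since $0\le1-q(s)\le C(1-e^{-s})$ and $\Lambda'=O_P(1)$,
$$N'(s_0)=\int1_{\{Us>y\}}q(s)\,\nu'(ds)+O_P(1).$$
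Insert (11), and apply (10) to $F(v)/v$ and $P(v)/v$. All the values $N'(s_0)$, $\omega'\in\mathcal C_n$, then lie in one interval of length

$$U^\beta\Big\{\alpha\beta\int_0^\infty P(v)v^{-1-\beta}\,dv+o_P(1)\Big\}=\alpha s_0^{-\beta}\Big\{\frac{\beta}{yK_a(y)}+o_P(1)\Big\},$$

where (9) was used. Choose the better value of $i$. The result follows because $N(s_0)\sim\alpha s_0^{-\beta}$ and $W_\beta$ is continuous. ∎

### A.5. Frequencies above $\log n$ are invisible

Fix $\epsilon>0$. Let $R=T^3$, and let $d$ be the least even integer with $d\ge(1+\epsilon)T^2$. Say that $\omega'$ *matches* $\omega$ if $\mu'=\mu$ on $(R,\infty)$ and the restrictions of the two measures to $[0,R]$ have the same moments of orders $0,\dots,d$.

**Lemma 4.** *Under Assumption 1, $\mathrm{TV}(\omega,\omega')\to0$ uniformly over matching skies.*

*Proof.* The signed measure $\Delta=\mu'-\mu$ has total variation at most $2\mu[0,R]\le CR$. Put $H(t)=\int J_0(2\sqrt{st})\,\Delta(ds)$. By (6),

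$$|\partial^jH(t)|\le CR^{j+1},\qquad t\ge0. \tag{12}$$

Now let $t\le(1+\epsilon)T$, and substitute $s=R\sin^2\vartheta$ in $\partial_t^jJ_0(2\sqrt{st})$. The result is an even, $\pi$-periodic, entire function of $\vartheta$. By (6), on the strip $|\operatorname{Im}\vartheta|\le\eta$ it is bounded by
$$CR^j\exp\big(2\sqrt{1+\epsilon}\,T^2\sinh\eta\big).$$
Its coefficient of $\cos2k\vartheta$ is at most $2e^{-2k\eta}$ times this bound.

The function $\cos2k\vartheta$ is a polynomial of degree $k$ in $s$, so $\Delta$ annihilates the terms with $k\le d$. Choose $\eta>0$ so small that $\sinh\eta<\eta\sqrt{1+\epsilon}$. Summing the remaining terms gives

$$|\partial^jH(t)|\le C_je^{-cT^2},\qquad0\le t\le(1+\epsilon)T. \tag{13}$$

By (4) and Hankel inversion, $\int\pi_k\,d\Delta=\int_0^\infty e^{-t/2}H(t)\,\ell_k(t)\,dt$. Moreover,
$$|\mathcal A^p(e^{-t/2}H)|\le C_p(1+t)^pe^{-t/2}\max_{j\le2p}|\partial^jH|.$$
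Combining (5), (12) and (13), we obtain for every $p$
$$\Big|\int\pi_k\,d\Delta\Big|\le C_p(k+1)^{-p}\,T^{C_p}\,n^{-(1+\epsilon)/2}.$$
Take $p=r+3$. By (1) and Lemma 1, $\mathrm{TV}^2\le CT^Cn^{-\epsilon}$. ∎

The matching skies constructed below are finitely atomic on $[0,R]$. For fixed $n$, such a sky can be replaced by a member of $\mathcal B$ at an arbitrarily small cost in total variation.

To see this, keep $b'$ and interpolate $\log N'$ linearly in $\log s$ on a fine finite grid. Start the grid just below $\tau'$ and let it extend far to the right. Use slope $0$ to the left of the grid and slope $-1$ to the right. As the grid is refined and extended, the resulting finite measures converge weakly to $\nu'$. Each cluster intensity therefore converges, and so does their sum. Scheffé's lemma and Lemma 1 give convergence in total variation.

This replacement changes $\tau'$ arbitrarily little. Given a point $s_0$, we may include it in the grid and first move any atom at $s_0$ slightly to the left or right. The new value of $N(s_0)$ is then $\nu'(s_0,\infty)$ or $\nu'[s_0,\infty)$, as we choose.

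### A.6. Proofs of Theorems 1(b), 2(b) and 3(b)

Put $V=(1+\epsilon)^2T$ and $L=VR$. We first construct a polynomial minorant of $w$. Let $M=\lceil T^{7/4}\rceil$ and $\kappa_n=\inf\{w(s):s\le T^{-1/4}\}$, and define

$$w_n(s)=\kappa_n\Big(\frac{\sin M\vartheta}{M\sin\vartheta}\Big)^{2r},\qquad s=R\sin^2\vartheta .$$

This polynomial has degree $r(M-1)$, and $0\le w_n(s)\le\kappa_n\min\{1,(s\sqrt T)^{-r}\}$ on $[0,R]$. By Assumption 1, for large $n$,

$$0\le w_n\le w\ \text{ on }(0,R],\qquad w_n(x/V)\to1\ \text{ uniformly for bounded }x\ge0. \tag{14}$$

Let $l=d/2+rM$, so that $4l^2/L\to1$.

**Lemma 5.** *Let $Q=Q_n$ be polynomials of degree at most $2l-1$ that are nonnegative on $[0,L]$. Write $\|Q\|=\int_0^LQ(x)x^{-\beta}\,dx$.*

*(i) $Q(0)\le\{k_{-\beta}(0,0)+o(1)\}\|Q\|$.*

*(ii) If $Q(0)\to0$ and $\|Q\|$ is bounded, then for fixed $y>0$,*
$$Q(y)\le y^\beta\max\{K_{1-\beta}(y),K_{2-\beta}(y)\}\,\|Q\|+o(1).$$

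*Proof.* By Lukács's theorem [Szegő (1975), Theorem 1.21.1],
$$Q=(1-x/L)Q_0^2+xQ_1^2$$
for real polynomials $Q_0,Q_1$ of degree less than $l$. Let $\kappa$ be the reproducing kernel for the weight $x^{-\beta}(1-x/L)$. Part (i) follows from $Q_0(0)^2\le\kappa(0,0)\|Q\|$ and (J1).

For (ii), use the orthogonal decomposition
$$Q_0(x)=Q_0(0)\frac{\kappa(x,0)}{\kappa(0,0)}+xQ_2(x).$$
By (J1), the first term tends to zero at $y$. By orthogonality,
$$\int_0^LQ_2^2\,x^{2-\beta}(1-x/L)\,dx+\int_0^LQ_1^2\,x^{1-\beta}\,dx\le\|Q\|.$$
Apply (J1) to these two weights. Up to $o(1)$, the quantity $y^2Q_2(y)^2$ is at most $y^\beta K_{2-\beta}(y)$ times the first integral. Likewise, $yQ_1(y)^2$ is at most $y^\beta K_{1-\beta}(y)$ times the second. Adding the two bounds proves (ii). ∎

*Proof of Theorems 1(b) and 2(b).* Replace $\mu$ on $[0,R]$ by its Gauss–Radau rule. This rule has a node at zero and $d/2$ further nodes $0<z_1<z_2<\cdots<R$. Its weights are positive and it is exact up to degree $d$ [Karlin and Studden (1966)]. It therefore defines a matching sky $\omega'$ with $\tau'=z_1$.

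Let $p(s)=\prod_i(1-s/z_i)$. Exactness for $p^2$, together with (14), gives
$$b'-b=\alpha\beta\int_0^Rp^2w\,s^{-\beta}\,ds\ge\alpha\beta\int_0^Rp^2w_n\,s^{-\beta}\,ds .$$
Applying Lemma 5(i) to $Q(x)=(p^2w_n)(x/V)$ yields

$$b'-b\ge\{(1+\epsilon)^{-2(1-\beta)}-o(1)\}\,e_n. \tag{15}$$

We next show that

$$\liminf Vz_1\ge j_{1-\beta}^2. \tag{16}$$

Otherwise there are constants $0<x_1<x_2<j_{1-\beta}^2$ with $Vz_1\le x_1$ along a subsequence. By (14), for large $n$,
$$(Vs-x_1)\,w(s)\ge(Vs-x_2)\,w_n(s),\qquad0<s\le R.$$
For $Vs\le x_1$ this holds because $w$ and $w_n$ tend to one uniformly. For $Vs>x_1$ it holds because $w\ge w_n\ge0$.

Put $p_1=p/(s-z_1)$. The polynomial $s(s-z_1)p_1^2$ has degree $d$ and vanishes at every node. Hence

$$0=\int_0^R(Vs-Vz_1)\,p_1^2w\,s^{1-\beta}\,ds\ge\int_0^R(Vs-x_2)\,p_1^2w_n\,s^{1-\beta}\,ds .$$

In the variable $x=Vs$, the last integral is computed exactly by the $l$-point Gauss rule for $x^{1-\beta}$ on $[0,L]$. The same rule computes the positive integral of $p_1^2w_n$. By (J2), all its nodes eventually exceed $x_2$. The last integral is then positive, a contradiction. This proves (16).

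Use Lemma 4 and replace $\omega'$ by a member of $\mathcal B$ as in Section A.5. An honest limit covers the value for that sky with probability at least $1-\gamma$ under that sky. It therefore does so with probability at least $1-\gamma-o(1)$ under $\omega$. Since $\epsilon$ is arbitrary, (15) and (16) give both claims. ∎

*Proof of Theorem 3(b).* Write $s_0=x/T$ and $y=Vs_0=(1+\epsilon)^2x$. Let $a_n$ be the minimum of $\int_{[0,R]}p\,d\mu$ over polynomials $p$ of degree at most $d$ with $p\ge0$ on $[0,R]$ and $p(s_0)=1$.

The functional $p\mapsto\int_{[0,R]}p\,d\mu-a_np(s_0)$ is nonnegative on the polynomials of degree at most $d$ that are nonnegative on $[0,R]$. Any such functional is represented by a finitely atomic nonnegative measure on $[0,R]$ [Karlin and Studden (1966), Chapter II]. Adding $a_n\delta_{s_0}$ to that measure gives a matching sky with $\nu'\{s_0\}\ge a_n/s_0$.

Let $p_n$ be a minimizer and put $Q(v)=(p_nw_n)(v/V)$. By (14), $Q(y)\to1$ and
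$$a_n\ge b\,p_n(0)+\alpha\beta V^{\beta-1}\|Q\|.$$
Along any subsequence on which $V^{1-\beta}a_n$ is bounded, $\|Q\|$ is bounded, and $Q(0)\to0$ because $b>0$. Lemma 5(ii) applies along every such subsequence, so
$$\liminf\frac{a_n/s_0}{\alpha s_0^{-\beta}}\ge W_\beta(y).$$

By Section A.5, there are two skies in $\mathcal B$, both within $o(1)$ of $\omega$ in total variation, whose values of $N(s_0)$ differ by at least $a_n/s_0$. Under $\omega$, an honest interval contains both values with probability at least $1-2\gamma-o(1)$. Let $\epsilon\to0$. ∎

### A.7. Proofs of Theorems 4 and 5

Integration by parts gives

$$\sum_{j>k}\lambda_j=b\,1_{\{k=0\}}+\int_0^\infty\pi_k(s)N(s)\,ds. \tag{17}$$

Put $D=N'-N$, and suppose $\|\omega'-\omega\|\le\delta$. For a polynomial $p$ of bounded degree, with largest absolute coefficient $[p]$, identity (17) implies

$$\Big|(b'-b)p(0)+\int_0^\infty pD\,e^{-s}\,ds\Big|\le C\delta\,[p]. \tag{18}$$

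*Proof of Theorem 4(a).* Consider a sequence of skies $\omega'\in\mathcal B_B$ with $\|\omega'-\omega\|\le\delta\to0$. By Lemma 2, it suffices to find a subsequence along which $b'-b\le C\delta^{(1-\beta)/(h+1-\beta)}$.

*Step 1: control away from zero.* The function $\log N'-\log N$ has a bounded number of linear pieces. Hence there are boundedly many points $z_i$ such that $D\prod_i(s-z_i)$ has constant sign. Pass to a subsequence along which the $z_i$ and the breakpoints of $N'$ are constant in number and converge in $[0,\infty]$. Put
$$\Pi_0=\prod_{z_i\to0}(s-z_i),\qquad\Pi_1=\prod_{z_i\not\to0}(1-s/z_i).$$
Both polynomials have bounded coefficients. Taking $p=s(1+s)^h\Pi_0\Pi_1$ in (18) gives

$$\int_0^\infty s(1+s)^h|\Pi_0\Pi_1D|\,e^{-s}\,ds\le C\delta. \tag{19}$$

Thus $N'\to N$ locally in measure and, by monotonicity, locally uniformly on $(0,\infty)$. Every true breakpoint is consequently a limit of breakpoints of $N'$. At most $h$ breakpoints of $N'$ can therefore tend to zero.

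Fix $\sigma>0$ below all nonzero limits of the $z_i$ and of the breakpoints. Eventually $c\le\Pi_1\le1$ on $[0,\sigma]$, and (19) gives

$$\int_{\sigma/2}^\infty(1+s)^h|\Pi_1D|\,e^{-s}\,ds\le C\delta. \tag{20}$$

*Step 2: localization.* Eventually $N'=\alpha's^{-\beta'}$ on $[\sigma/2,\sigma]$, with $(\alpha',\beta')\to(\alpha,\beta)$. The functions $s^{-\beta}$ and $s^{-\beta}\log s$ are linearly independent, so (20) yields $|\alpha'-\alpha|+|\beta'-\beta|\le C\delta$. It follows that
$$\int_0^\sigma|\alpha's^{-\beta'}-N(s)|\,ds\le C\delta.$$

Put $D_0=N'-\alpha's^{-\beta'}$ on $(0,\sigma)$. For any $p$ of degree at most $h$, apply (18) to $p\Pi_1$ and use (20). This gives

$$\Big|(b'-b)p(0)+\int_0^\sigma p\,\Pi_1D_0\,e^{-s}\,ds\Big|\le C\delta\,[p]. \tag{21}$$

*Step 3: the faint end.* If $h=0$, then $D_0=0$ and we take $p=1$.

Let $h\ge1$. The function $\log\{N'/(\alpha's^{-\beta'})\}$ is zero on its last linear piece in $(0,\sigma)$ and has at most $h$ other pieces there. So $D_0$ changes sign at most $h-1$ times.

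Put $u=\delta^{1/(h+1-\beta)}$. Let $p=\prod_i(1-s/v_i)$, where the $v_i$ are the sign changes of $D_0$ above $u$, together with $u$ itself if this is needed to make $pD_0\ge0$ on $(u,\sigma)$. Then $[p]\le Cu^{-h}$, and $0\le p\le1$ on $[0,u]$. Since $-D_0\le\alpha's^{-\beta'}$, inequality (21) gives
$$b'-b\le Cu^{1-\beta}+C\delta u^{-h}\le C\delta^{(1-\beta)/(h+1-\beta)}.\qquad∎$$

*Proof of Theorem 4(b).* For $h=0$, increase $b$ by $cn^{-1/2}$ and apply Lemma 1.

For $h\ge1$ and small $\mathbf c\in\mathbb R^h$, put
$$\zeta(v)=\sum_{i=1}^hc_i\log^+\frac1{iv},\qquad m_j(\mathbf c)=\int_0^1v^{j-\beta}\{e^{\zeta(v)}-1\}\,dv,\quad0\le j<h.$$
If $\mathbf c\ne0$, then $\zeta$ is not identically zero and changes sign at most $h-1$ times. It cannot then be orthogonal to all of the functions $v^{j-\beta}$, $0\le j<h$. The Jacobian of $(m_0,\dots,m_{h-1})$ at zero is therefore invertible.

By the inverse function theorem, we can fix $\mathbf c$ with $m_0<0$ and $m_1=\dots=m_{h-1}=0$. We take it so small that $\sum_i|c_i|<\min(\beta,1-\beta)$. For small $u$, define
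$$N'(s)=N(s)e^{\zeta(s/u)},\qquad b'=b+\alpha|m_0|u^{1-\beta}.$$
This sky belongs to $\mathcal B_B$.

The signed measure $(b'-b)\delta_0+D\,ds$ is supported in $[0,u]$ and has total variation $O(u^{1-\beta})$. It annihilates polynomials of degree less than $h$. By (17), Taylor's theorem and Cauchy's estimates,
$$|\lambda'_k-\lambda_k|\le Cu^{h+1-\beta}\,2^k/k!.$$
Lemma 1 gives $\mathrm{TV}^2\le Cnu^{2(h+1-\beta)}$. Take $u$ to be a small multiple of $n^{-1/\{2(h+1-\beta)\}}$. ∎

*Proof of Theorem 5.* On each true piece, $\log N'-\log N$ is concave in $\log s$. So $D$ again has a bounded number of sign changes. Repeat Step 1 with $h=1$, without tracking the breakpoints of $N'$. Choose $\sigma$ below the true breakpoints and below the nonzero limits of the $z_i$. Then (20) holds, and $N'\to N$ locally uniformly.

The concave function $\log N'-\log N$ thus has $L^1$ norm $O(\delta)$ on $[\sigma/2,\sigma]$. Its value and one-sided slopes at $3\sigma/4$ are therefore $O(\delta)$. A supporting line to $\log N'$ at that point gives a power law $\alpha's^{-\beta'}\ge N'$ with $|\alpha'-\alpha|+|\beta'-\beta|\le C\delta$.

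Hence (21) holds with $h=1$ and $D_0\le0$. The choice $p=1$ gives $b'-b\ge-C\delta$. The choice $p=1-s/u$, with $u=\delta^{1/(2-\beta)}$, gives $b'-b\le C\delta^{(1-\beta)/(2-\beta)}$.

For optimality of the lower limit, decrease $b$ by $cn^{-1/2}$. For the upper limit, use the sky in the proof of Theorem 4(b) with $h=1$. There $m_0<0$ forces $c_1<0$, so that sky lies in $\mathcal B_\cap$. ∎
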